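# Weak-to-Strong Generalization with Many Classes: Sharp Thresholds and Optimal Self-Distillation with Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak-to-strong generalization in the bi-level ensemble, a Gaussian model of overparameterized linear probing in which the number of classes may grow polynomially with the sample size. Wu and Sahai (2025) analyzed binary and multilabel tasks in this model and left the multiclass case open. We settle that case. We determine, up to boundary cases, when an interpolating student learns from a weak teacher's hard labels, and more generally from the teacher's top-$\ell$ lists over any fixed number of rounds. The result shows that a model at chance accuracy can bootstrap itself to perfect accuracy, and it corrects the previously stated binary threshold. We then find the information-theoretic limit of multiclass classification in this ensemble, with or without unlabeled data. A constant number of self-distillation rounds with partial labels attains this limit, and so can learn polynomially more classes than minimum-norm interpolation of the true labels.

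## 1 Introduction

A strong model trained on the predictions of a weak one can outperform its supervisor (Burns et al., 2024). A tractable setting for this phenomenon is the bi-level ensemble (Muthukumar et al., 2021; Subramanian et al., 2022). Here a linear classifier is trained on Gaussian features, and the labels depend on a small, unknown subspace of high variance.

Two results describe what is known in this setting. Wu and Sahai (2023) determined how many classes minimum-norm interpolation (MNI) can learn from true labels. Wu and Sahai (2025) showed that, in binary and multilabel problems, an MNI student can generalize even when its teacher is asymptotically guessing.

The second work identifies multiclass classification as the missing case. This is our first question: **when does a student generalize from the pseudolabels of a weak multiclass teacher?** The difficulty is that a pseudolabel couples all $K$ teacher scores. Each class also has frequency about $1/K$, so a small absolute error in the analysis can exceed the entire signal.

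Both results concern one training rule, which leaves a second question: **how many classes can any method learn in this ensemble, and can self-distillation reach that number?**

We approach both questions through an idea of Jeong and Chung (2025), developed there for correcting label noise. They interpret self-distillation as averaging labels through the Gram matrix, and they accelerate it by giving equal weight to the teacher's top two classes. We use the top $\ell$ classes and let $\ell$ grow. Hard pseudolabels are then the case $\ell=1$ of a single recursion, and $\ell=\lfloor K/2\rfloor$ turns out to be optimal.

**Our Contributions**

- **Label averaging with partial labels.** We show that two scalars describe a distillation round, and we derive their recursion. Using top-$\ell$ lists costs a factor $K/\ell$ in signal-to-noise ratio, up to logarithms (Theorem 3.1).
- **Multiclass weak-to-strong thresholds.** We give matching conditions for perfect accuracy and for chance accuracy, for every list size up to $K/2$ and every fixed number of rounds (Theorem 4.1).
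- **An optimal self-distillation method.** We determine the learnable region and attain it in a constant number of rounds (Theorem 5.1). Soft self-distillation on the training set can need polynomially many rounds (Theorem 5.2).

**Related Works**

The closest work is Wu and Sahai (2025), whose model we adopt. They also observe that dense multilabel supervision avoids the sparsity of one-hot labels, and they argue that it can serve a multiclass student. This anticipates the benefit of long lists in a single round. Remark 1 compares our binary threshold with theirs. Wu and Sahai (2023) note that non-interpolating classifiers can beat MNI in the regime where regression is consistent. Our improvement also holds where regression fails, and it comes with a converse for all learners.

The spectral view of self-distillation is due to Mobahi et al. (2020). For regression with spiked covariance, Wu, Yang and Sun (2026) analyze self-training on fresh inputs, and Lecoiu et al. (2026) prove optimality among spectral shrinkage estimators. Frei et al. (2022) show that self-training boosts a sufficiently accurate classifier in binary mixtures. These works do not treat a growing number of classes.

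The term *partial labels* follows Cour et al. (2011). Our split into signal and noise follows the survival and contamination analysis of Muthukumar et al. (2021). Viewing a nonlinear Gaussian measurement as a noisy linear one is a known device (Plan and Vershynin, 2016).

## 2 Preliminaries and Overview of Results

**Notation.** A *frame* is a matrix with orthonormal columns. We write $\|M\|$ for the operator norm and $\|M\|_c$ for the largest Euclidean norm of a column. The symbols $O(x)$ and $O_c(x)$ denote matrices bounded by a constant times $x$ in these two norms. Let $J=I_K-\mathbf 1\mathbf 1^\top/K$, and let $e_j$ be the $j$-th basis vector of $\mathbb R^K$.

Throughout, $n\to\infty$. The symbol $\varepsilon$ denotes a bound $n^{-c}$, where the constant $c>0$ depends only on fixed parameters and **may change at each occurrence**. A quantity is *negligible* if it decays faster than every power of $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $X\prec Y$ if $X\le Y\log^C n$ w.o.p. for some constant $C$. The relations $\asymp$ and $\approx$ mean equality up to constant and polylogarithmic factors, respectively.

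### 2.1 Setting: Distillation in the Bi-Level Ensemble

Fix $p>1$, $0\le t<r<1$ and $0<q<p-r$. Let
$$
d\asymp n^p,\qquad s\asymp n^r,\qquad \lambda\asymp n^{p-q-r},\qquad 2\le K\asymp n^t,\qquad \Lambda=\lambda I_s\oplus I_{d-s}.
$$
A sample has a latent vector $g\sim N(0,I_d)$, a feature vector $x=\Omega\Lambda^{1/2}g$, and a label $y=\arg\max_{j\le K}g_j$. The orthogonal matrix $\Omega$ is unknown. Our algorithms are rotation equivariant, so we take $\Omega=I$ except in lower bounds.

The first $s$ coordinates are called *favored*, and $P$ is the projection onto them. Let $E\in\mathbb R^{d\times K}$ consist of the first $K$ coordinate vectors.

We identify a linear classifier with the matrix $B\in\mathbb R^{d\times K}$ whose scores are $B^\top g$. Its accuracy is the probability that $y$ has the largest score on a fresh sample. A trained classifier **succeeds** if its accuracy is at least $1-\varepsilon$ w.o.p. It is **at chance** if its accuracy is $(1\pm\varepsilon)/K$ w.o.p.

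**Partial labels.** For $1\le\ell\le K/2$, let $L(h)\in\{0,1\}^K$ mark the $\ell$ largest entries of $h$. One round with teacher $B$ draws $m$ fresh inputs, whose latent vectors are the rows of $G\in\mathbb R^{m\times d}$. The targets are the centered lists $JL(B^\top g_i)$, which form the rows of $Y\in\mathbb R^{m\times K}$. The MNI student is
$$
B^+=\Lambda G^\top\Phi^{-1}Y,\qquad \Phi=G\Lambda G^\top . \tag{1}
$$
Taking $B=E$ and $\ell=1$ gives MNI on true labels.

**The weak teacher.** We use the subset ensemble of Wu and Sahai (2025). The weak features form a bi-level ensemble with parameters $(p_w,q_w,r_w)$, subject to the same constraints with the same $t$. They are rescaled coordinates of the same $g$. The weak favored coordinates include the first $K$ and are favored in the strong model. The other weak coordinates are unfavored in the strong model. The two feature sets may coincide. The teacher is MNI on $\asymp n$ true labels, using the weak features.

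Our thresholds use the exponents
$$
\begin{gathered}
\Gamma(u)=\min\{p-u,\ p+u-2(q+r)\},\qquad \tau=\Gamma(1),\\
\tau_w=\min\{p_w-1,\ p_w+1-2(q_w+r_w)\},\qquad \omega=\max\{t-\tau_w,0\}.
\end{gathered}
$$
Wu and Sahai (2023) proved that the threshold for MNI on $n$ true labels is
$$
t<\min\{1-r,\ \tau\}. \tag{2}
$$
Thus $\omega$ measures how far the teacher is from meeting the second of its two requirements.

### 2.2 Overview of Our Results

**Theorem 2.1 (Informal version of Thm. 4.1).** *Suppose each of $T$ rounds uses $n^u$ inputs and lists of size $n^v$. Away from boundary cases, the last student succeeds exactly when*
$$
t<1-r_w,\qquad \omega+t-v<u-r,\qquad \omega/T+t-v<\Gamma(u).
$$

The third condition separates two costs. The teacher's deficit $\omega$ can be spread over several rounds. The cost $t-v$ of a short list is paid in every round, and lists of size $\lfloor K/2\rfloor$ remove it.

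**Theorem 2.2 (Informal version of Thm. 5.1).** *Given $n^u$ inputs of which $n$ are labeled, learning is possible, away from boundary cases, exactly when $t<1-r$ and $p+u>2(q+r)$. Self-distillation with partial labels attains this region.*

Without unlabeled data, this replaces the requirement $t<\tau$ in (2) by $0<\tau$.

## 3 Label Averaging Effect of Partial Labels

We first identify a family of classifiers that distillation preserves.

**Definition 3.1.** Let $\rho,\theta\in(0,1]$. A classifier $B$ is *$(\rho,\theta)$-regular* if there are $d\times K$ frames $V,U$ with $PV=V$, $PU=0$ and $E^\top V=\theta I_K$ such that the following holds. After multiplying $B$ by a positive scalar and adding a common vector to its columns,
$$
\|B-Q\|_c\le\varepsilon,\qquad \|P(B-Q)\|_c\le\varepsilon\rho,\qquad\text{where } Q=\rho V+\sqrt{1-\rho^2}\,U. \tag{3}
$$

These two normalizations do not change the ranking of the scores. The number $\rho$ is the weight on the favored subspace, and $\theta$ is the alignment with the truth inside that subspace. The true classifier $E$ is $(1,1)$-regular.

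**Lemma 3.1.** *A $(\rho,\theta)$-regular classifier has accuracy at least $1-\varepsilon$ if $\rho\theta\ge1-\varepsilon$, and accuracy $(1\pm\varepsilon)/K$ if $\rho\theta\le\varepsilon$.*

**Theorem 3.1.** *Let $m\asymp n^u$ with $r<u<p$, and let $B$ be a deterministic $(\rho,\theta)$-regular classifier. Then w.o.p., uniformly in $B$, the student (1) is $(\rho_+,\theta_+)$-regular with*
$$
\theta_+^2=\frac{\theta^2}{1+F},\qquad \rho_+^2=\frac{1+F}{1+F+N}. \tag{4}
$$
*The numbers $F$ and $N$ are deterministic, depend on $B$ only through $\rho$, and satisfy*
$$
F\approx\frac{K}{\ell\rho^2}\cdot\frac sm,\qquad
N\approx\frac{K}{\ell\rho^2}\Big(\frac md+\frac{d}{m\lambda^2}\Big)\asymp\frac{K}{\ell\rho^2}\,n^{-\Gamma(u)}. \tag{5}
$$

The theorem distinguishes two kinds of noise.

- **Favored noise is permanent.** The ratio $F$ lowers $\theta$, and no later round raises it.
- **Unfavored noise can be averaged away.** The ratio $N$ affects only $\rho$. While $F\le1\le N$, a round multiplies $\rho^2$ by about $(\ell/K)n^{\Gamma(u)}$.

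*Proof Sketch.* We compare the teacher's lists with those of $Q$, whose scores are independent. The two disagree on a given class with probability at most $\varepsilon\ell/K$. This is not yet enough, because $\rho$ may be much smaller than $\varepsilon$.

The additional input is that membership in a top-$\ell$ list is monotone in the score differences. This places the mean of $g$ over each list in the cone generated by differences of teacher columns. The error in the favored subspace then gains the missing factor $\rho$. Finally, rotation invariance lets us replace the unfavored part of $\Phi$ by $dI$. Appendices B and C give the full proofs. ∎

## 4 Gain of the Student over a Weak Teacher

Starting from the weak teacher, we run $T$ rounds of (1) with the strong features. Each student teaches the next.

**Theorem 4.1.** *Fix $T\ge1$. Let $m\asymp n^u$ with $r<u<p$, and let $\ell\asymp n^v$ with $1\le\ell\le K/2$. The $T$-th student succeeds if*
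$$
\text{(i) } t<1-r_w,\qquad \text{(ii) } \omega+t-v<u-r,\qquad \text{(iii) } \omega/T+t-v<\Gamma(u).
$$
*If any one of these inequalities is strictly reversed, it is at chance.*

*Proof.* Apply Theorem 3.1 in the weak ensemble with $B=E$, $\ell=1$ and $u=1$. The teacher is $(\rho_0,\theta_0)$-regular, with
$$
F_0\approx n^{t+r_w-1},\qquad N_0\approx n^{t-\tau_w}.
$$
By the subset assumption, it is regular in the strong ensemble with the same parameters.

Put $\Delta=\Gamma(u)-(t-v)$. Conditioning on the earlier rounds, we apply Theorem 3.1 to round $i=1,\dots,T$ and obtain
$$
F_i\approx \frac{n^{t-v+r-u}}{\rho_{i-1}^2},\qquad N_i\approx \frac{n^{-\Delta}}{\rho_{i-1}^2},\qquad
(\rho_T\theta_T)^2=\frac1{1+F_T+N_T}\prod_{i=0}^{T-1}\frac1{1+F_i}.
$$
By Lemma 3.1, the last student is at chance if $N_T$ or some $F_i$ is polynomially large. It succeeds if all of them are polynomially small.

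If (i) is reversed, then $F_0$ is polynomially large. Otherwise $F_0$ is at most polylogarithmic, so $\rho_0^2\approx n^{-\omega}$. In that case, if (ii) is reversed, then $F_1$ is polynomially large.

Now suppose that neither is reversed. If $\Delta<0$, then (iii) is reversed and $N_T$ is polynomially large. If $\Delta\ge0$, induction with (4) shows that every $F_i$ is at most polylogarithmic and that $\rho_i^2\approx n^{-\max\{\omega-i\Delta,0\}}$. Hence
$$
N_T\approx n^{\max\{\omega-T\Delta,\,-\Delta\}} .
$$
This is polynomially large if (iii) is reversed, and polynomially small if (iii) holds. Under (i) and (ii), every $F_i$ is polynomially small as well. ∎

Setting $T=1$ and $\ell=1$ answers our first question.

**Corollary 4.1 (Hard pseudolabels).** *Let $r<u<p$ and $t>\tau_w$, so that the teacher is at chance. The student trained on its hard labels succeeds if*
$$
t<1-r_w\qquad\text{and}\qquad 2t-\tau_w<\min\{u-r,\ p+u-2(q+r),\ p-u\}.
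$$
*It is at chance if either inequality is strictly reversed.*

For example, let both models have $(p,q,r)=(3,1.6,0.5)$, and let $t=0.1$. Then $\tau=-0.2$, so MNI on the $n$ true labels is at chance. Retraining on its own hard predictions succeeds for $1.6<u<2.6$. For $2.6<u<3$ the student is at chance again, although it is still overparameterized.

**Remark 1 (Comparison with the binary result).** Let $K=2$, $\tau_w<0$ and $u<q+r$. Our threshold becomes
$$
u>\big[2(q_w+r_w)-p_w\big]-\min\{1-r,\ p+1-2(q+r)\}.
$$
The subset-ensemble theorem of Wu and Sahai (2025) has $q_w+r_w$ in place of the bracket, and they conclude that a model cannot bootstrap itself. The expressions agree when $p_w=q_w+r_w$, which is the isotropic limit of the weak features. Otherwise our threshold is strictly lower, and the failure half of their statement needs correction.

The disagreement can be checked by hand in the example above, with $K=2$ and $u=1.5$. These parameters lie in their stated failure region. Both Gram matrices are close to $dI$.

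- The teacher has signal $\lambda n=n^{1.9}$ and noise $\sqrt{nd}=n^2$, so $\rho\approx n^{-0.1}$.
- The student has signal $\lambda m\rho\approx n^{2.3}$. Its noise terms are $\sqrt{md}=n^{2.25}$ and $\lambda\sqrt{ms}=n^{1.9}$, so the signal dominates.

## 5 An Optimal Self-Distillation Method with Partial Labels

Suppose the learner has $\asymp n^u$ inputs in total, with $u\ge1$, and that $n$ of them are labeled. The case $u=1$ includes having no unlabeled data.

We train MNI on half of the labeled samples and discard the other labels. From the remaining inputs we form $T$ disjoint batches. We then run (1) on each batch in turn, with $\ell=\lfloor K/2\rfloor$.

**Theorem 5.1.** *If*
$$
t<1-r\qquad\text{and}\qquad p+u>2(q+r), \tag{6}
$$
*then this method succeeds for a suitable batch size and a constant $T$. For $u=1$, one may take $T=\max\{1,\lfloor t/\tau\rfloor\}$.*

*Conversely, suppose either inequality is strictly reversed and $\Omega$ is Haar distributed. Then every learner has expected accuracy at most $1/K+\varepsilon$. This holds even if it is nonlinear, randomized, computationally unbounded and knows $(d,s,\lambda,K)$.*

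*Proof of the first part.* Since $q+r<p$ and $p>1$, we can choose $u'\in[1,u]$ with $2(q+r)-p<u'<p$. Then $\Gamma(u')>0$. Use batches of size $\asymp n^{u'}$, and apply Theorem 4.1 with identical weak and strong features and $v=t$.

Condition (i) is assumed. For (ii), observe that
$$
\tau+u'-1=\min\{p+u'-2,\ p+u'-2(q+r)\}>0 .
$$
Hence $t-\tau<1-r-\tau<u'-r$, and so $\omega<u'-r$. Condition (iii) holds for every $T>\omega/\Gamma(u')$. ∎

*Proof Sketch of the converse.* If $t>1-r$, the $K^n$ possible label strings are too few to locate $K$ directions in dimension $s$. If $p+u<2(q+r)$, the inner products of a test point with the training inputs carry too little information about its label. Appendix D gives the full proof. ∎

The second condition in (6) has the scaling of the spectral transition $\lambda^2\asymp d/m$ of Baik et al. (2005). Passing that transition is enough for any number of classes with $t<1-r$.

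**Comparison with Multi-Round Soft Self-Distillation.** One can instead keep the $n$ labeled inputs and repeatedly fit ridge regression, with penalty $\lambda_0$, to the previous soft outputs. This is the linear recursion of Mobahi et al. (2020) and Jeong and Chung (2025). After $T$ rounds it gives
$$
B^{(T)}=\Lambda G^\top f(\Phi)Y,\qquad f(x)=\frac{x^T}{(x+\lambda_0)^{T+1}}, \tag{7}
$$
where $Y$ holds the centered true labels.

**Theorem 5.2.** *Let $q+r>1$ and $0<\tau<t<1-r$.*

*(a) For any deterministic $\lambda_0\ge0$, any fixed $c>0$ and any $T\le n^{q+r-1-c}$, the classifier $B^{(T)}$ is at chance.*

*(b) For $\lambda_0=d$ and $T=\lceil \frac{d}{n\lambda}\log^2n\rceil\approx n^{q+r-1}$, it succeeds.*

The proof is in Appendix E. In this regime both procedures pass the threshold (2) using the same $n$ samples. Procedure (7) needs $n^{q+r-1+o(1)}$ rounds, whereas partial labels on disjoint batches need a constant number.

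## 6 Conclusion

We derived a two-parameter recursion for distillation with top-$\ell$ partial labels in the bi-level ensemble. At $\ell=1$, it gives the thresholds for multiclass weak-to-strong generalization. At $\ell=\lfloor K/2\rfloor$, it gives a self-distillation method that matches a lower bound for all learners. Appendix A describes the scope of these results.

## A Limitations and Future Works

Our thresholds are sharp in the exponents, and we do not decide the cases of equality. The results for specific students use squared loss, and Theorem 4.1 assumes $r<u<p$. This contains the range $1<u<q+r$ studied by Wu and Sahai (2025). All proofs use Gaussian features with two variance levels. Lists of constant size have the same exponents as hard labels, so the polynomial gains require growing lists. We report no experiments.

## B Auxiliary Lemmas and Proof of Lemma 3.1

We use two standard facts.

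**(F1)** An $a\times b$ standard Gaussian matrix with $a\ge b$ has singular values in $\sqrt a\pm(\sqrt b+\log n)$ w.o.p. (Davidson and Szarek, 2001). If $b\le\varepsilon a$, it therefore equals $\sqrt a\,S(I+O(\varepsilon))$ for a frame $S$.

**(F2)** Let $X_1,\dots,X_m$ be i.i.d. random matrices, with $m$, the dimensions and $\mathbb E\|X_1\|^2$ polynomially bounded. Suppose $\|X_1\|\prec R$ for some $R\ge n^{-C}$, and that $\|\mathbb EX_1X_1^\top\|$ and $\|\mathbb EX_1^\top X_1\|$ are at most $w$. Then
$$
\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\prec\sqrt{mw}+R .
$$
This is the matrix Bernstein inequality (Tropp, 2012) applied after truncation, which changes the mean negligibly.

For the rest of the paper, put $\nu=\ell/K$. In the next two lemmas, $h\sim N(0,I_K)$, and $h^{(j)}$ is the $\ell$-th largest coordinate among those other than $j$.

**Lemma B.1 (Stability of lists).**

*(a) For $0\le\eta\le1/\log n$, we have $\mathbb P(|h_j-h^{(j)}|\le\eta)\le C\eta\nu\log n$, up to a negligible term independent of $\eta$. The same bound holds for $\mathbb P(0\le h_j-h^{(j)}\le\eta)$ for every $\eta\ge0$.*

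*(b) Suppose each $h'_k-h_k$ is a centered Gaussian with standard deviation at most $\varepsilon$. Outside a negligible event, $L_j(h')\ne L_j(h)$ implies an event that depends only on $h$ and has probability at most $\varepsilon\nu$.*

*Proof.* (a) The variable $z=h^{(j)}$ is independent of $h_j$ and satisfies $|z|\le\log n$ w.o.p. By symmetry, $\mathbb P(h_j>z)=\nu$. For $|z|\le\log n$, the Gaussian density $\varphi$ is at most $e\varphi(z)$ on $[z-\eta,z+\eta]$. The Mills ratio bound gives $\varphi(z)\le(1+|z|)\,\mathbb P(h_j>z\mid z)$. Integrating over $z$ proves the first claim. For $\eta>1/\log n$, the one-sided event has probability at most $\nu$, which suffices.

(b) W.o.p., $\|h'-h\|_\infty\le\varepsilon\log n$. A disagreement at $j$ then forces $|h_j-h^{(j)}|\le2\varepsilon\log n$. Apply (a). ∎

**Lemma B.2 (Moments of lists).** *We have $\mathbb E[JL(h)L(h)^\top J]=\sigma^2J$ and $\mathbb E[hL(h)^\top]=\kappa J$, where*
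$$
\nu/2\le\sigma^2\le\nu,\qquad \nu/2\le\kappa\le2\nu\sqrt{2\log K},\qquad \sigma^2-\kappa^2\ge\sigma^2/65 .
$$

*Proof.* Both matrices are invariant under permutations of the classes and annihilate $\mathbf 1$, so they are multiples of $J$. Taking traces gives $(K-1)\sigma^2=\ell(1-\nu)$, and shows that $(K-1)\kappa$ is the expected sum of the top $\ell$ coordinates.

That expectation is at most $\ell\sqrt{2\log K}$. The sum dominates the sum of the maxima of $\ell$ disjoint pairs, so its expectation is at least $\ell/\sqrt\pi$. This proves the first two bounds.

For the third,
$$
2(\sigma^2-\kappa^2)=\mathbb E\big(L_1-L_2-\kappa(h_1-h_2)\big)^2 .
$$
The variable $\kappa(h_1-h_2)$ has density at most $1/(3\kappa)$. With probability at least $1/2$, it is therefore at distance at least $\kappa/4$ from $\{-1,0,1\}$. Hence $\sigma^2-\kappa^2\ge\kappa^2/64$, which is equivalent to the claim. ∎

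**Lemma B.3 (The average over a list).** *Let $B$ satisfy (3), and put $\mu_j=\mathbb E[g\,L_j(B^\top g)]$. Then*
$$
\|P\mu_j-\kappa\rho VJe_j\|\le\varepsilon\kappa\rho .
$$

*Proof.* By Lemma B.1, the difference $\delta_j=L_j(B^\top g)-L_j(Q^\top g)$ is nonzero with probability at most $\varepsilon\nu$. For any unit vector $\xi$, truncating $|\xi^\top g|$ at $\log n$ gives $|\mathbb E[\delta_j\,\xi^\top g]|\le\varepsilon\nu$. Since $\mathbb E[gL_j(Q^\top g)]=\kappa QJe_j$, we obtain
$$
\|\mu_j-\kappa QJe_j\|\le\varepsilon\kappa. \tag{8}
$$

Let $b_k=Be_k$, and suppose that $\xi^\top(b_j-b_k)\ge0$ for all $k$. Moving $g$ in direction $\xi$ cannot remove $j$ from the list. Thus $x\mapsto\mathbb EL_j(B^\top(g+x\xi))$ is nondecreasing, and its derivative at zero, $\xi^\top\mu_j$, is nonnegative. By Farkas' lemma,
$$
\mu_j=\sum_{k\ne j}c_k(b_j-b_k)\qquad\text{with all }c_k\ge0 .
$$
Write this as $\mu_j=Bw$, where $\|w\|_1=2\sum_kc_k$.

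By (3), $(Qe_j)^\top(b_j-b_k)\ge1-2\varepsilon$ for $k\neq j$. By (8), $(Qe_j)^\top\mu_j\le(1+\varepsilon)\kappa$. Therefore $\|w\|_1\le3\kappa$.

It follows that $\|(B-Q)w\|\le\varepsilon\kappa$. As $Q$ is a frame, (8) gives $\|w-\kappa Je_j\|\le\varepsilon\kappa$. Finally,
$$
P\mu_j=\rho Vw+P(B-Q)w,
$$
and the last term has norm at most $\varepsilon\rho\|w\|_1$. ∎

**Lemma B.4 (Rotation).** *Let $s\le m/2$. Fix $y\in\mathbb R^m$ and a matrix $Z\in\mathbb R^{m\times s}$ with singular values $\asymp\sqrt m$. Let $P_Z$ project onto its column space, and put $y^\perp=y-P_Zy$. Suppose the law of a random matrix $M$ is invariant under conjugation by the orthogonal maps that fix every column of $Z$. Then*
$$
\|My^\perp\|\prec\frac{\|M\|_F\|y\|}{\sqrt m},\qquad \|Z^\top My\|\prec\|M\|\big(\|Z^\top y\|+\sqrt s\,\|y\|\big).
$$

*Proof.* Replace $M$ by $R^\top MR$, where $R$ is an independent Haar element of that group. This preserves the norms of $M$, and $Z^\top R^\top=Z^\top$. The vector $Ry^\perp$ is uniform on a sphere in a space of dimension $m-s$. Writing it as a normalized Gaussian shows that $\|DRy^\perp\|\prec\|D\|_F\|y\|/\sqrt m$ for any fixed matrix $D$.

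Taking $D=M$ gives the first bound. Taking $D=Z^\top M$, for which $\|D\|_F\le C\sqrt{sm}\,\|M\|$, controls the contribution of $y^\perp$ to the second. For the remaining contribution, use $\|P_Zy\|\le C\|Z^\top y\|/\sqrt m$. ∎

**Proof of Lemma 3.1.** We use Lemma B.1 with $\ell=1$. Note that $\|(Q-E)e_j\|^2=2-2\rho\theta$. If $\rho\theta\ge1-\varepsilon$, then $\|B-E\|_c\le\varepsilon$. Summing Lemma B.1(b) over $j$ bounds the error by $\varepsilon$.

If $\rho\theta\le\varepsilon$, put $Q_0=(Q-\rho\theta E)/\sqrt{1-\rho^2\theta^2}$. This is a frame orthogonal to $E$, and $\|B-Q_0\|_c\le\varepsilon$. The vector $h=Q_0^\top g$ is independent of $y$. By Lemma B.1(b), the probability that $y=j$ and $B$ predicts $j$ is $(1\pm\varepsilon)/K^2$. Sum over $j$. ∎

## C Proof of Theorem 3.1

Normalize $B$ as in (3). Write $G=[Z,\Xi]$, where $Z$ holds the $s$ favored columns, and put $A=\Xi\Xi^\top$. Then $\Phi=\lambda ZZ^\top+A$. Matrices supported on one of the two coordinate blocks are identified with that block. All estimates hold w.o.p., simultaneously over the $K$ columns.

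The assumptions $t<r<u<p$ give
$$
K\le\varepsilon s,\qquad s\le\varepsilon m,\qquad m\le\varepsilon d,\qquad 1\le\varepsilon m\nu .
$$

**Step 1: Reference labels.** Let $Y_0$ have rows $JL(Q^\top g_i)$. The squared norm of a column of $Y-Y_0$ is binomial, with mean at most $\varepsilon m\nu$ by Lemma B.1. Hence
$$
\|Y-Y_0\|_c\le\varepsilon\sigma\sqrt m. \tag{9}
$$

For deterministic $b\in[0,1]$, put $Y_b=Y_0-b\kappa\rho ZVJ$. By Lemma B.2, its i.i.d. rows have second moment $\sigma_b^2J$, where
$$
\sigma_b^2=\sigma^2-(2b-b^2)\kappa^2\rho^2\in[\sigma^2/65,\ \sigma^2].
$$
Their squared norms are $\prec K\sigma^2$. Applying (F2) to their outer products gives
$$
\|Y_b^\top Y_b-m\sigma_b^2J\|\prec\sigma^2(\sqrt{mK}+K)\le\varepsilon m\sigma^2 .
$$
Since $Y_b=Y_bJ$, the polar decomposition yields an $m\times K$ frame $S_b$, chosen as a function of $Y_b$, with
$$
Y_b=\sigma_b\sqrt m\,S_b\,(J+O(\varepsilon)). \tag{10}
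$$
In particular, $\|Y\|_c\le2\sigma\sqrt m$.

**Step 2: Label averages in the favored subspace.** We claim that there is a favored frame $V_1$, orthogonal to $E$ and $V$, such that
$$
Z^\top Y=m\kappa\rho\,VJ+\sigma\sqrt{ms}\,V_1J+O_c\big(\varepsilon(m\kappa\rho+\sigma\sqrt{ms})\big). \tag{11}
$$
Let $\Pi$ project $\mathbb R^s$ onto the span of the columns of $E$ and $V$. Its rank is at most $2K$. We split $Z^\top Y$ into three terms.

- A column of $Z^\top(Y-Y_0)$ has mean of norm at most $\varepsilon m\kappa\rho$, by Lemma B.3. By (F2), its deviation from the mean is $\prec\sqrt{\varepsilon ms\nu}+\sqrt s\le\varepsilon\sigma\sqrt{ms}$.
- The matrix $\Pi Z^\top Y_0$ has mean $m\kappa\rho VJ$. By (F2), each column deviates by $\prec\sigma\sqrt{mK}+\sqrt K\le\varepsilon\sigma\sqrt{ms}$.
- The matrix $(I-\Pi)Z^\top$ is independent of $Y_0$. Thus $(I-\Pi)Z^\top S_0$ has independent standard Gaussian columns in the range of $I-\Pi$. By (F1), it equals $\sqrt s\,V_1(I+O(\varepsilon))$ for a frame $V_1$ in that range.

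Together with (10), these prove (11).

**Step 3: Replacing $A$ by $dI$.** We claim that each column $y$ of $Y$ satisfies
$$
\|Z^\top(dA^{-1}-I)y\|\le\varepsilon\big(\|Z^\top y\|+\sqrt s\,\|y\|\big). \tag{12}
$$
Rotate the unfavored coordinates so that the columns of $(I-P)B$ lie in the first $K$ of them. Split $\Xi=[H,\Xi']$ accordingly, and put $W=\Xi'\Xi'^\top$. Then $A=W+HH^\top$. The matrix $W$ is orthogonally invariant and independent of $(Z,H,Y)$. By (F1), both $dW^{-1}$ and $dA^{-1}$ equal $I+O(\varepsilon)$.

Conditionally on $(Z,H)$, Lemma B.4 with $M=dW^{-1}-I$ proves (12) with $W$ in place of $A$. To pass to $A$, use
$$
A^{-1}-W^{-1}=-W^{-1}HH^\top A^{-1}.
$$
The matrix $dZ^\top W^{-1}$ has rank $s$, has norm $O(\sqrt m)$, and is independent of $H$. Its singular value decomposition and (F1) give $\|dZ^\top W^{-1}H\|\prec\sqrt{ms}$. Also $\|H^\top A^{-1}y\|\prec\sqrt m\,\|y\|/d$. The additional error is thus $\prec(m/d)\sqrt s\,\|y\|$, which proves (12).

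**Step 4: The favored block.** By the Woodbury identity, the favored block of $B^+$ is
$$
B_1^+=\lambda Z^\top\Phi^{-1}Y=(\lambda^{-1}I+Z^\top A^{-1}Z)^{-1}Z^\top A^{-1}Y .
$$
By (F1), $Z^\top A^{-1}Z=(m/d)(I+O(\varepsilon))$. Define
$$
a=\frac{m\lambda}{d+m\lambda},\qquad \alpha=a\kappa\rho,\qquad \beta=a\sigma\sqrt{s/m}.
$$
Equations (11) and (12) give
$$
B_1^+=(\alpha V+\beta V_1)J+O_c(\varepsilon(\alpha+\beta)). \tag{13}
$$

**Step 5: The unfavored block.** Since $A\Phi^{-1}Y=Y-ZB_1^+$, the unfavored block is
$$
B_2^+=\Xi^\top A^{-1}(Y-ZB_1^+).
$$
We have $\alpha\le\sigma$, $\beta\le\varepsilon\sigma$ and $\|Z\|\le2\sqrt m$. Hence (9) and (13) imply
$$
Y-ZB_1^+=Y_a+O_c(\varepsilon\sigma\sqrt m).
$$
By (F1), $\Xi^\top A^{-1}=d^{-1/2}S(I+O(\varepsilon))$ for a frame $S$. Put $U_+=SS_a$, which is a frame, and put $\gamma=\sigma_a\sqrt{m/d}$. Then (10) gives
$$
B_2^+=\gamma U_+J+O_c(\varepsilon\gamma). \tag{14}
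$$

**Step 6: Regularity.** Removing the factor $J$ from the main terms of (13) and (14) adds a common vector to all columns. Divide the result by $\sqrt{\alpha^2+\beta^2+\gamma^2}$, and set
$$
V_+=\frac{\alpha V+\beta V_1}{\sqrt{\alpha^2+\beta^2}} .
$$
This is a frame with $E^\top V_+=\theta\alpha(\alpha^2+\beta^2)^{-1/2}I_K$. Thus Definition 3.1 holds with the parameters (4), where
$$
F=\frac{\beta^2}{\alpha^2}=\frac{\sigma^2}{\kappa^2\rho^2}\cdot\frac sm,\qquad
N=\frac{\gamma^2}{\alpha^2}=\frac{\sigma_a^2}{\kappa^2\rho^2}\cdot\frac md\Big(1+\frac d{m\lambda}\Big)^2 .
$$
Lemma B.2 gives $\sigma_a^2/\kappa^2\asymp\sigma^2/\kappa^2\approx K/\ell$, which proves (5). ∎

## D Proof of the Converse in Theorem 5.1

Both cases use Lemma B.1 with $\ell=1$.

### D.1 Case I: $t>1-r$

Write $\Omega=\Omega_1(R\oplus I)$, where $\Omega_1$ is Haar on the orthogonal group and $R$ is independently Haar on $SO(s)$. Reveal $\Omega_1$ to the learner. After whitening, the inputs are standard Gaussians independent of $R$. An input with favored part $z$ has label $y_R=\arg\max_{j\le K}R_j^\top z$, where $R_j$ is the $j$-th column of $R$.

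Condition on $\Omega_1$, all training inputs and the learner's random seed. The matrix $R$ is still Haar, and the learner outputs one of at most $K^n$ fixed classifiers. Let $\Psi(R)$ be the accuracy of one such classifier. The first $K$ columns of $R$ are exchangeable, so $\mathbb E\Psi=1/K$.

We show that $\Psi$ is nearly Lipschitz. Fix $R,R'$, and put $\delta_j=\|R_j-R_j'\|$, $h_j=R_j^\top z$ and $h'_j=R_j'^\top z$. Outside a negligible event, $|h_j-h_j'|\le\delta_j\log n$ for all $j\le K$. If then $y_R=j\ne k=y_{R'}$, we have
$$
(h_j-h_k)+(h_k'-h_j')\le(\delta_j+\delta_k)\log n,
$$
and both summands are nonnegative. If $\delta_j\ge\delta_k$, class $j$ wins in $h$ by at most $2\delta_j\log n$. Otherwise class $k$ wins in $h'$ by at most $2\delta_k\log n$.

The one-sided bound of Lemma B.1(a) now gives, up to a uniform negligible term,
$$
|\Psi(R)-\Psi(R')|\le\frac{C\log^2n}{K}\sum_{j\le K}\delta_j\le D\|R-R'\|_F,\qquad D=\frac{C\log^2n}{\sqrt K}.
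$$
The function $\tilde\Psi(R)=\inf_{R'}\{\Psi(R')+D\|R-R'\|_F\}$ is therefore $D$-Lipschitz and differs negligibly from $\Psi$.

Every $D$-Lipschitz function on $SO(s)$ exceeds its mean by $x$ with probability at most $\exp(-(s-2)x^2/(24D^2))$ (Meckes, 2019, Theorem 5.17). Take $x=n^{-(t+r-1)/4}$. The exponent has magnitude $\approx n^{1+(t+r-1)/2}$, which dominates $n\log K$. By a union bound, w.o.p. all $K^n$ classifiers have accuracy at most $1/K+\varepsilon$. ∎

### D.2 Case II: $p+u<2(q+r)$

Let $m\asymp n^u$ be the total number of training inputs. Then $m\lambda^2\le\varepsilon d$.

Because $\Omega$ is Haar, the conditional law of the training and test features, given their latent vectors, depends only on their Gram matrix. Any learner can thus be simulated from that Gram matrix and the training labels.

Reveal the entire training matrix $G=[Z,\Xi]$, and write the test latent vector as $(z,\xi)$. The only remaining observations are
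$$
o_1=\lambda Zz+\Xi\xi,\qquad o_2=\lambda\|z\|^2+\|\xi\|^2 .
$$

**Removing $o_2$.** Put $A=\Xi\Xi^\top$ and $\zeta=A^{-1/2}\Xi\xi$. Then $\zeta\sim N(0,I_m)$ is independent of $(G,z)$. Moreover $\|\xi\|^2=\|\zeta\|^2+\chi$, where $\chi\sim\chi^2_{d-s-m}$ is independent of $(G,z,\zeta)$. Hence
$$
o_2=\chi+\lambda s+m+X,\qquad |X|\prec\lambda\sqrt s+\sqrt m\le\varepsilon\sqrt d,
$$
where $X$ is a function of $(z,\zeta)$.

The density of $\chi$ is unimodal with maximum $O(d^{-1/2})$. Shifting it by $X$ therefore costs $O(|X|/\sqrt d)$ in total variation. At a cost of $\varepsilon$ in accuracy, we may replace $o_2$ by a variable independent of everything else.

**Bounding the information in $o_1$.** We have $A^{-1/2}o_1=Mz+\zeta$, where $M=\lambda A^{-1/2}Z$. W.o.p.,
$$
\|M\|\le\eta:=2\lambda\sqrt{m/d}\le\varepsilon .
$$
On this event, the observation can be simulated from $o=\eta z+\zeta'$, with $\zeta'\sim N(0,I_s)$ independent. To do so, add independent $N(0,I-MM^\top/\eta^2)$ noise to $Mo/\eta$.

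Gaussian conditioning gives
$$
z=\frac{\eta}{1+\eta^2}\,o+\frac1{\sqrt{1+\eta^2}}\,h,
$$
where $h\sim N(0,I_s)$ is independent of $(G,o)$. Each $z_j-h_j$ is a centered Gaussian with standard deviation $O(\eta)$. By Lemma B.1(b), the test label equals $\arg\max_{j\le K}h_j$ except with probability $\varepsilon$. That index is uniform and independent of the learner's information, so the expected accuracy is at most $1/K+\varepsilon$. ∎

## E Proof of Theorem 5.2

We use the notation of Appendix C with $m=n$, $\ell=1$ and $B=Q=E$. Thus $Y=Y_0$ is determined by $Z$. Since $t<1-r$, we have $\sigma\sqrt s\le\varepsilon\kappa\sqrt n$, and (11) becomes
$$
Z^\top Y=n\kappa\,(EJ+O_c(\varepsilon)). \tag{15}
$$
Since $q+r>1$ and $\tau>0$, we have $n\lambda/d\asymp n^{1-q-r}\le\varepsilon$ and $\sqrt{nd}/(n\lambda)\asymp n^{-\tau/2}\le\varepsilon$. By (F1),
$$
\Phi=dI+n\lambda\,(P_Z+O(\varepsilon)). \tag{16}
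$$
Conditionally on $Z$, every spectral function of $\Phi$ has the invariance required by Lemma B.4. We also use
$$
(\log f)'(x)=\frac Tx-\frac{T+1}{x+\lambda_0}\in\Big[-\frac1x,\ \frac Tx\Big]. \tag{17}
$$

**(a)** Here $(T+1)n\lambda/d\le\varepsilon$. Equations (16) and (17) give $f(\Phi)/f(d)=I+M$ with $\|M\|\le\varepsilon$.

By Lemma B.4 and (15), the favored block of $B^{(T)}/f(d)$ is $\lambda n\kappa(EJ+O_c(\varepsilon))$. By (F1) and (10), its unfavored block is
$$
\Xi^\top(I+M)Y=\sigma\sqrt{nd}\,(UJ+O(\varepsilon))
$$
for a frame $U$. Hence $B^{(T)}$ is $(\rho,1)$-regular, with
$$
\rho\le\frac{\lambda n\kappa}{\sigma\sqrt{nd}}\approx n^{(\tau-t)/2}\le\varepsilon .
$$
By Lemma 3.1, it is at chance.

**(b)** Put $M=f(\Phi)/f(d+n\lambda)$. By (16) and Weyl's inequality, the top $s$ eigenvalues of $\Phi$ lie within $\varepsilon n\lambda$ of $d+n\lambda$. The others lie within $\varepsilon n\lambda$ of $d$.

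By (17), the eigenvalues of $M$ in the first group are $1\pm\varepsilon$. For $x=(1+o(1))d$ we have $(\log f)'(x)\ge T/(3d)$, so those in the second group are at most $e^{-(\log n)^2/4}$.

The Davis–Kahan theorem (1970) bounds the perturbation of a spectral projection by a constant times the ratio of the perturbation to the spectral gap. By (16), the projection onto the top $s$ eigenvectors of $\Phi$ is therefore $P_Z+O(\varepsilon)$. Consequently,
$$
\|M-P_Z\|\le\varepsilon,\qquad \|M\|_F\le2\sqrt s .
$$

Let $y$ be a column of $Y$. Equation (15) gives $\|P_Zy\|\le2\kappa\sqrt n$, and Lemma B.4 gives $\|My^\perp\|\prec\sigma\sqrt s\le\varepsilon\kappa\sqrt n$. Thus
$$
My=P_Zy+O(\varepsilon\kappa\sqrt n).
$$
The favored block of $\Lambda G^\top MY$ is therefore $\lambda n\kappa(EJ+O_c(\varepsilon))$. Its unfavored columns have norm $O(\kappa\sqrt{nd})\le\varepsilon\lambda n\kappa$. So $B^{(T)}$ is $(1,1)$-regular, and it succeeds by Lemma 3.1. ∎
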